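\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\DM}{D_{\mathcal{M}}}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{A Short Proof of the Error Exponent Theorem for\\
Sequential Quantum Channel Discrimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider two distinct finite-dimensional quantum channels whose max-divergence
is finite in both directions. Li, Hirche and Tomamichel determined the error
exponents of sequential tests with vanishing errors that choose an input and a
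measurement adaptively for each channel use. The exponents fill the rectangle
given by the two measured channel relative entropies, whether the number of
uses is bounded in expectation or in probability. We give a short,
self-contained proof. For achievability, the test guesses the channel, checks
the guess with a fixed number of uses, and starts again if the check fails. For
the converse, one variance estimate at a deterministic time covers both
constraints. We also recover the regions for block strategies (after taking the
closure over block lengths) and for non-adaptive strategies.
\end{abstract}

\section{Introduction}

A test with a fixed number of samples has to trade one error exponent against
the other. A test that chooses when to stop can avoid this trade-off. Li,
Hirche and Tomamichel~\cite[Theorem~3.1]{LHT} established this for
finite-dimensional quantum channels $\cN_0,\cN_1$ with finite max-divergence in
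both directions: with adaptive inputs and measurements, the optimal exponents
$\DM(\cN_1\|\cN_0)$ and $\DM(\cN_0\|\cN_1)$ are attained together.

Their test switches between two experiments according to the sign of the
running log-likelihood ratio, and stops when this ratio leaves an interval. The
resulting walk has dependent increments, and its analysis rests on estimates
of Li, Tan and Tomamichel~\cite{LTT}. Besides a change of measure at the
stopping time, it takes four separate arguments. Achievability needs
hitting-time estimates under the expectation constraint, and a mean-square law
for the switching walk under the probabilistic constraint. The two converses
need optional stopping and a bound on the running maximum, respectively.

In this note we prove the same theorem without analyzing a stopped walk. Our
test first guesses the channel, and then checks the guess on fresh data with
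the experiment best suited to it. A wrong guess becomes a wrong verdict only if
it passes the check. The guess therefore needs no particular error exponent,
and it can be made with an arbitrarily small share of the budget. The weak law
of large numbers and a geometric series then give achievability under both
constraints. For the converse, either constraint forces the test to stop by
time $(1+\delta)n$ with probability bounded away from zero. It is then enough
to examine the likelihood ratio at this single time.

\paragraph*{Previous Results.}
Sequential testing goes back to Wald~\cite{Wald}, and its version with a choice
of experiments to Chernoff~\cite{Chernoff}. For the classical counterpart of
the present problem, see~\cite{PV,NJ}. Quantum states were treated
in~\cite{MV,LTT}. The recent extension to composite hypotheses~\cite{SPJ} again
uses a switching test and optional stopping.

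The closest works to our proof concern fixed-length tests that may be
inconclusive. Ji and Regula~\cite{JR} show that such tests attain both relative
entropies for quantum states, prove a strong converse, and point out that
repeating inconclusive attempts costs almost nothing. They obtain their test
from the switching protocol of~\cite{LTT}. Kartik, Nayyar and Mitra~\cite{KNM}
treat classical experiments, and likewise rely on Chernoff's switching rule and
his estimate of the time it takes to settle. Our test needs no such estimate,
since each of its phases is an i.i.d.\ sample of fixed size.

The individual ingredients below are known. Choosing an experiment from a
preliminary sample is an idea of Kiefer and Sacks~\cite{KS}. Confirming a
tentative decision and restarting on failure is the feedback coding scheme of
Yamamoto and Itoh~\cite{YI}; see also the two-phase tests of~\cite{LJ}. Our
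converse estimate is a form of the strong converse for adaptive fixed-length
testing~\cite{Hayashi}. Its Jensen step appears in~\cite[Lemma~5]{KNM}, and a
similar variance computation appears in~\cite{BHLP}. Passing from an expected
length to a fixed length by Markov's inequality is done in~\cite{MV}
and~\cite[Section~4]{LHT}. Our contribution is to combine these ideas into a
complete elementary proof.

\paragraph*{Outline.}
Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:main} proves
the main theorem and then treats block and non-adaptive strategies. The three
theorems carry the same numbers as in~\cite{LHT}.

\section{Problem Formulation}\label{sec:problem}

\subsection{Notation}

All quantum systems are finite-dimensional and logarithms are natural. We fix
two distinct channels $\cN_0,\cN_1$ from $A$ to $B$. An \emph{experiment}
$a=(\rho,m)$ consists of a state $\rho$ on $RA$, where $R$ is an ancilla, and a
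POVM $m=\{m_y\}_{y\in\mathcal Y}$ on $RB$ with $\mathcal Y$ finite. When the
channel is $\cN_i$, its outcome has distribution
\[
 p_i^a(y)=\Tr\big[m_y\,(\mathrm{id}_R\otimes\cN_i)(\rho)\big].
\]
By enlarging $R$ and $\mathcal Y$, finitely many experiments can always be
given a common ancilla and alphabet.

\subsection{The Sequential Discrimination Problem}

Hypothesis $H_i$ says that the unknown channel is $\cN_i$. At step $j$, a
\emph{strategy} draws an experiment $U_j$ from a probability kernel $\nu_j$
that may depend on the record $(U_1,Y_1,\dots,U_{j-1},Y_{j-1})$. It observes
$Y_j$, which under $H_i$ has conditional distribution $p_i^{U_j}$. From the
updated record it computes $d_j\in\{0,1,*\}$, where $*$ means ``continue''. The
stopping time $T$ is the first $j$ with $d_j\ne *$, and the verdict is $d_T$.
The kernels define the record at all times, although entries after $T$ do not
affect the verdict. A strategy is \emph{non-adaptive} if no $\nu_j$ depends on
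the record.

We consider sequences of strategies indexed by a budget $n$. We write $\P_i$
and $\E_i$ for probability and expectation under $H_i$, suppressing $n$. The
errors are $\alpha_n=\P_0(\text{verdict }1)$ and
$\beta_n=\P_1(\text{verdict }0)$. The \emph{expectation constraint} and the
\emph{probabilistic constraint} with parameter $\eps\in(0,1)$ are
\begin{align}
 &\limsup_{n\to\infty}\Big(\max_i\E_i[T_n]-n\Big)\le0,\tag{E}\label{E}\\
 &\limsup_{n\to\infty}\,\max_i\P_i(T_n>n)<\eps.\tag{P}\label{P}
\end{align}

\begin{definition}[Error exponent regions]
A pair $(R_0,R_1)\in[0,\infty)^2$ is achievable under a constraint if some
sequence of strategies obeys that constraint, has $\alpha_n,\beta_n\to0$, and
satisfies
\[
 \liminf_{n\to\infty}\frac1n\log\frac1{\alpha_n}\ge R_0,\qquad
 \liminf_{n\to\infty}\frac1n\log\frac1{\beta_n}\ge R_1.
\]
The closures of the sets of pairs achievable under \eqref{E} and \eqref{P} are
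$\cA_{\rm E}$ and $\cA_{\rm P}(\eps)$. Restricting to non-adaptive strategies
gives $\cR_{\rm E}$ and $\cR_{\rm P}(\eps)$.
\end{definition}

The condition $\alpha_n,\beta_n\to0$ is automatic when $R_0,R_1>0$. It is left
implicit in the definition in~\cite{LHT} but is used in the converses there.
Without it, always answering $1$ would achieve every pair $(0,R_1)$. Identical
channels cannot meet this condition, which is why we exclude them.

\subsection{Information Quantities}

For distributions, $D(p\|q)=\sum_yp(y)\log\frac{p(y)}{q(y)}$. For states,
$D(\sigma_0\|\sigma_1)=\Tr[\sigma_0(\log\sigma_0-\log\sigma_1)]$. The
\emph{measured relative entropy} $\DM(\sigma_0\|\sigma_1)$ is the supremum,
over finite POVMs, of the relative entropy of the outcome distributions.
Projective measurements give the same value~\cite{BFT}. Both quantities extend
to channels by taking the supremum over input states with an ancilla. We
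abbreviate
\[
 D_i:=\DM(\cN_i\|\cN_{1-i})=\sup_a D(p_i^a\|p_{1-i}^a),\qquad i=0,1.
\]
The \emph{regularized relative entropy} is
$D^\infty(\cN_0\|\cN_1)=\lim_{l\to\infty}\frac1l
D(\cN_0^{\otimes l}\|\cN_1^{\otimes l})$.

The \emph{max-divergence} $D_{\max}(\cN_0\|\cN_1)$ is the least $\gamma$ such
that $(\mathrm{id}\otimes\cN_0)(\rho)\le e^\gamma(\mathrm{id}\otimes\cN_1)(\rho)$
for all inputs $\rho$. As in~\cite{LHT}, the theorems assume
\begin{equation}\label{eq:C}
 C:=\max_{i=0,1}D_{\max}(\cN_i\|\cN_{1-i})<\infty .
\end{equation}
Then, for every experiment, $p_0^a$ and $p_1^a$ have the same support and
$|\log(p_0^a/p_1^a)|\le C$ on it. Hence $D_i\le C$. Also $D_i>0$, since
distinct channels give $p_0^a\ne p_1^a$ for some $a$.

\section{Main Results}\label{sec:main}

\subsection{Error Exponents for Adaptive Strategies}

\begin{thm}[Li, Hirche and Tomamichel]\label{thm:main}
For distinct channels satisfying \eqref{eq:C} and every $\eps\in(0,1)$,
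\[
 \cA_{\rm E}=\cA_{\rm P}(\eps)
 =\big[0,\DM(\cN_1\|\cN_0)\big]\times\big[0,\DM(\cN_0\|\cN_1)\big].
\]
\end{thm}

\begin{proof}
\emph{Achievability.} For $i=0,1$, fix $0<r_i<D_i$ and an experiment $a_i$ with
$D(p_i^{a_i}\|p_{1-i}^{a_i})>r_i$. The check $V_i(k)$ performs $a_i$ on $k$
fresh channel uses, and \emph{passes} if its outcomes satisfy
\[
 \prod_{j=1}^k p_{1-i}^{a_i}(y_j)\le e^{-kr_i}\prod_{j=1}^k p_i^{a_i}(y_j).
\]
We have
\begin{equation}\label{eq:check}
 \P_{1-i}\big(V_i(k)\text{ passes}\big)\le e^{-kr_i},\qquad
 \lim_{k\to\infty}\P_i\big(V_i(k)\text{ passes}\big)=1 .
\end{equation}
The first statement follows by summing the defining inequality over the
sequences that pass. The second is the weak law of large numbers, since under
$H_i$ the terms $\log(p_i^{a_i}/p_{1-i}^{a_i})(Y_j)$ are i.i.d.\ with mean
greater than $r_i$.

Fix $\delta\in(0,\frac12)$ and put $g=\lfloor\delta n\rfloor$ and
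$k=\lfloor(1-2\delta)n\rfloor$. For large $n$, the strategy repeats the
following round of $g+k\le(1-\delta)n$ uses.
\begin{enumerate}
\item \emph{Guess.} Run $V_0(g)$. Set $G=0$ if it passes and $G=1$ otherwise.
\item \emph{Check.} Run $V_G(k)$. If it passes, stop with verdict $G$.
Otherwise discard the data and begin a new round.
\end{enumerate}
Suppose $H_i$ holds, and let $q_i$ be the probability that a round produces a
verdict. By \eqref{eq:check}, $\P_i(G=i)\to1$, and so
\[
 q_i\ge\P_i(G=i)\,\P_i\big(V_i(k)\text{ passes}\big)\to1 .
\]
A round produces the wrong verdict only if $V_{1-i}(k)$ is run and passes,
which has probability at most $e^{-kr_{1-i}}$. The rounds are i.i.d., so round
$t$ is reached with probability $(1-q_i)^{t-1}$. Summing over $t$, for large
$n$ we get
\[
 \P_i(\text{wrong verdict})\le\frac{e^{-kr_{1-i}}}{q_i},\qquad
 \E_i[T_n]\le\frac{(1-\delta)n}{q_i}\le n .
\]
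Moreover $\P_i(T_n>n)\le1-q_i\to0$, because the first round ends by time $n$.
Thus $(1-2\delta)(r_1,r_0)$ is achievable under both constraints. Since
$\delta$, $r_0$ and $r_1$ were arbitrary, both closed regions contain
$[0,D_1]\times[0,D_0]$.

\medskip
\emph{Converse.} Take strategies with $\alpha_n,\beta_n\to0$ that obey either
constraint. Fix $\delta>0$ and now put $k=\lfloor(1+\delta)n\rfloor$. The
quantity $\limsup_n\P_0(T_n>k)$ is at most $\eps$ under \eqref{P}. Under
\eqref{E} it is at most $1/(1+\delta)$, by Markov's inequality. In both cases
the event $F=\{T_n\le k,\ \text{verdict }0\}$ has probability
\[
 \pi_n:=\P_0(F)\ge1-\P_0(T_n>k)-\alpha_n,
\]
which is bounded away from zero for large $n$.

Define
\[
 Z_j=\log\frac{p_0^{U_j}(Y_j)}{p_1^{U_j}(Y_j)},\qquad
 S=\sum_{j=1}^kZ_j,\qquad
 W=\sum_{j=1}^k\Big(Z_j-D\big(p_0^{U_j}\big\|p_1^{U_j}\big)\Big),
\]
so that $S\le kD_0+W$. Under $H_0$, given $U_j$ and the earlier record, the
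$j$th term of $W$ has mean zero and variance at most $C^2$. The terms are
therefore uncorrelated, and $\E_0[W^2]\le kC^2$. Consequently
\[
 \E_0[W\mid F]\le\sqrt{\E_0[W^2\mid F]}\le C\sqrt{k/\pi_n}.
\]
The kernels $\nu_j$ are the same under both hypotheses, so the law of the first
$k$ steps under $H_1$ has density $e^{-S}$ with respect to their law under
$H_0$. These steps determine $F$. By Jensen's inequality,
\begin{equation}\label{eq:converse}
 \beta_n\ge\P_1(F)=\pi_n\,\E_0\big[e^{-S}\bigm|F\big]
 \ge\pi_n\exp\Big(-kD_0-C\sqrt{k/\pi_n}\Big).
\end{equation}
Hence $\limsup_n\frac1n\log\frac1{\beta_n}\le(1+\delta)D_0$. Letting
$\delta\to0$ gives $R_1\le D_0$ for every achievable pair. Exchanging the
hypotheses gives $R_0\le D_1$.
\end{proof}

A \emph{block strategy} of length $l$ uses $l$ copies of the channel in each
step, with a joint input and a joint measurement. Its exponents are counted per
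channel use. Thus its regions $\cA^{(l)}_{\rm E}$ and $\cA^{(l)}_{\rm P}(\eps)$
are those of the pair $(\cN_0^{\otimes l},\cN_1^{\otimes l})$, scaled by $1/l$.
As in~\cite{LHT}, we pass to large blocks with the theorem of Hiai and
Petz~\cite{HP}: for finite-dimensional states with
$\operatorname{supp}\sigma_0\subseteq\operatorname{supp}\sigma_1$,
\begin{equation}\label{eq:HP}
 \lim_{t\to\infty}\frac1t\DM(\sigma_0^{\otimes t}\|\sigma_1^{\otimes t})
 =D(\sigma_0\|\sigma_1).
\end{equation}

\begin{thm}[Li, Hirche and Tomamichel]\label{thm:block}
For distinct channels satisfying \eqref{eq:C} and every $\eps\in(0,1)$,
\[
 \overline{\bigcup_{l\ge1}\cA^{(l)}_{\rm E}}
 =\overline{\bigcup_{l\ge1}\cA^{(l)}_{\rm P}(\eps)}
 =\big[0,D^\infty(\cN_1\|\cN_0)\big]\times\big[0,D^\infty(\cN_0\|\cN_1)\big].
\]
\end{thm}

\begin{proof}
Replacing one tensor factor at a time shows that
$D_{\max}(\cN_i^{\otimes l}\|\cN_{1-i}^{\otimes l})\le lC$.
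Theorem~\ref{thm:main} therefore gives
\[
 \cA^{(l)}_{\rm E}=\cA^{(l)}_{\rm P}(\eps)=[0,x_{1,l}]\times[0,x_{0,l}],
 \qquad x_{i,l}:=\tfrac1l\DM(\cN_i^{\otimes l}\|\cN_{1-i}^{\otimes l}).
\]
By data processing, and then by using product inputs across blocks,
\[
 x_{i,l}\le\tfrac1lD(\cN_i^{\otimes l}\|\cN_{1-i}^{\otimes l})
 \le D^\infty(\cN_i\|\cN_{1-i}).
\]
Conversely, fix an input for $K$ uses, with outputs $\sigma_0$ and $\sigma_1$.
Feed $\lfloor l/K\rfloor$ copies of it into a block of length $l$ and ignore
the remaining uses. By \eqref{eq:HP},
$\liminf_l x_{i,l}\ge\frac1KD(\sigma_i\|\sigma_{1-i})$. Optimizing the input
and letting $K\to\infty$ yields $x_{i,l}\to D^\infty(\cN_i\|\cN_{1-i})$ for
both $i$, which proves the claim.
\end{proof}

\begin{remark}
The unions are written without closure in~\cite{LHT}, but the argument there
also gives the version above, and the closure cannot be omitted. Take channels
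with constant, full-rank, non-commuting outputs $\omega_0,\omega_1$. The tensor
powers of these states do not commute either, and $\DM<D$ for full-rank
non-commuting states~\cite{BFT}. So $x_{i,l}<D(\omega_i\|\omega_{1-i})
=D^\infty(\cN_i\|\cN_{1-i})$ for every $l$.
\end{remark}

\subsection{Error Exponents for Non-Adaptive Strategies}

The next result is stated in~\cite{LHT} without proof. It follows from the
proof of Theorem~\ref{thm:main} with one change in each half.

\begin{thm}[Li, Hirche and Tomamichel]\label{thm:nonadaptive}
For distinct channels satisfying \eqref{eq:C} and every $\eps\in(0,1)$, we have
$\cR_{\rm E}=\cR_{\rm P}(\eps)=\cK$, where $\cK$ is the closed convex hull of
\[
 \bigcup_a\,\big[0,D(p_1^a\|p_0^a)\big]\times\big[0,D(p_0^a\|p_1^a)\big].
\]
\end{thm}

\begin{proof}
For a distribution $\nu$ on experiments, put
$D_i(\nu)=\int D(p_i^a\|p_{1-i}^a)\,\nu(\mathrm da)$.

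\emph{Achievability.} Let $\nu$ be finitely supported, with
$D_0(\nu),D_1(\nu)>0$. In place of both $a_0$ and $a_1$, use the procedure
``draw $a\sim\nu$, perform it, and record $(a,y)$''. Its outcome distributions
$\nu(a)p_i^a(y)$ have relative entropies $D_0(\nu)$ and $D_1(\nu)$. The
resulting strategy is non-adaptive, so both regions contain
$[0,D_1(\nu)]\times[0,D_0(\nu)]$. The union of these rectangles is dense in
$\cK$.

\emph{Converse.} Keep $k=\lfloor(1+\delta)n\rfloor$, and let $\bar\nu_n$ be the
average of $\nu_1,\dots,\nu_k$ for the $n$th strategy. The $Z_j$ are now
independent, so $W=S-kD_0(\bar\nu_n)$ has $\E_0[W^2]\le kC^2$. Thus
\eqref{eq:converse} holds with $D_0(\bar\nu_n)$ in place of $D_0$, and
similarly with the hypotheses exchanged. The points
$(D_1(\bar\nu_n),D_0(\bar\nu_n))$ lie in the compact convex set $\cK$. Any of
their limit points dominates $(R_0,R_1)/(1+\delta)$ in both coordinates. Since
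$\cK$ is preserved by multiplying either coordinate by a number in $[0,1]$, it
contains $(R_0,R_1)/(1+\delta)$. Now let $\delta\to0$.
\end{proof}

\section{Conclusion and Discussion}

The proof of Theorem~\ref{thm:main} uses one test and one converse estimate,
each valid under both constraints. The only fact it needs about quantum
experiments is the uniform bound on their log-likelihood ratios. It also shows
how little adaptivity the optimal exponents require: with probability tending
to one, the test makes a single data-dependent choice of experiment and stops
at a time fixed in advance.

We have not treated strategies that carry a quantum state from one step to the
next by means of instruments. For these, \cite[Section~4]{LHT} conjectures the
rectangle of Theorem~\ref{thm:block}, and reduces the conjecture to the
continuity at order one of the regularized sandwiched R\'enyi channel
divergence. Proofs of that continuity appear in the recent
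preprints~\cite{GJL,WY,SS}. Nothing in this note depends on them.

\end{document}
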